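# Scale Down First: Simpler Proofs for Stake-Backed Settlement

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang, Zhao, Nayak, and Zhang settle challenged prediction markets by votes in which the same stake may back several markets. In their model, manipulation gains add across markets, and each attacker loses the stake it used in corrupted markets, up to its balance. Their main theorem says that no attack is profitable once the commitments pass an *admission certificate*.

We prove this theorem under the same hypotheses by a normalization. Shrinking all weights in a market preserves the vote and can only help the attackers, so every market may be assumed to hold exactly its required stake. The certificate then says that no stake is reused, and the conclusion is the definition of a successful attack. We also reprove the two accompanying *settlement liveness* theorems, for fixed reward pools, known participation costs, and sufficient total stake. The longest argument in that part, an induction showing that greedy participation is monotone in the reward, becomes a single comparison.

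## 1 Introduction

The vote that settles a prediction market also decides who receives its collateral. Voters therefore post stake that can be slashed if they support a false outcome. For one market, it suffices that a winning share of the stake be worth as much as the gain from manipulation.

Several markets are harder to analyze, because a voter can pledge the same stake repeatedly but can lose it only once. Its loss is capped at its balance, and this cap ties the markets together. Liu et al. [1] give an admission certificate under which manipulation is nevertheless unprofitable [1, Theorem 4.5]. We take this as their main theorem. They complete the protocol with two theorems showing that rewards can sustain commitments that pass the certificate [1, Theorems 5.7 and 5.8].

A small example suggests that the cap can be avoided. Two voters each own one unit of stake and commit all of it to both of two markets. In either market, half of the weight can force a false outcome and gain $1/2$. A voter who corrupts both markets uses weight $2$ but loses only $1$. Now halve every weight, including the attacking weights. The attack still succeeds and costs no more. Yet no stake is reused, and each market recovers its own $1/2$.

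This raises our question: *can the security of every certified profile be read off from a profile without stake reuse?*

**Our approach.** It can. The proof in [1] assigns each voter an auxiliary charge. It shows that the charges cover the total gain, that each charge is at most the voter's balance, and that each charge is at most the voter's attacking stake. We replace the charges and these three estimates by one observation: scaling a market down cannot hurt the attackers. After scaling, the cap disappears and the attack payoff is a sum of nonpositive terms.

**Contributions.** All proofs are self-contained, and the theorems are those of [1].

- **Economic security.** We prove the main theorem for arbitrary partial commitments and partial attacks, including the case of equality in the certificate.
- **Single-market liveness.** For a fixed pool and known costs, one inequality shows both that the greedy scan finds an equilibrium and that its total commitment is monotone in the pool. The earlier monotonicity proof [1, Lemma D.1] carries two induction hypotheses through three cases and treats zero-cost voters separately. Ours looks at one voter.
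- **Multi-market liveness.** For admission-feasible batches, the protected-layer theorem follows at once from the two elementary facts already used for a single market.

Section 5 delimits what is simpler, and Section 6 credits the ideas we borrow.

## 2 Model Primitives

We use the model of [1] for one settlement round.

**Voters and markets.** Let $V$ be a finite set of voters and $S$ a finite, nonempty set of markets. Voter $i$ has available stake $\sigma_i$. A voter with no stake has no choices and contributes nothing to any quantity below, so we assume $\sigma_i>0$. Market $j$ has a manipulation gain $\pi_j>0$ and a corruption threshold $\alpha_j\in(0,1]$. Write
$$
r_j:=\frac{\pi_j}{\alpha_j},\qquad L:=\sum_{j\in S}r_j,\qquad B:=\sum_{i\in V}\sigma_i
$$
for the stake requirement of market $j$, the total requirement, and the total stake.

**Stake accounting.** A *commitment profile* is a matrix $w$ with $0\le w_{ij}\le\sigma_i$. Market $j$ receives total weight $W_j:=\sum_i w_{ij}$. The sum $\sum_j w_{ij}$ may exceed $\sigma_i$, in which case voter $i$ reuses stake.

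## 3 Economic Security

Throughout this section, the profile $w$ is given and every $W_j$ is positive.

**Definition 3.1 (Attacks and economic security).** An *attack* is a matrix $a$ with $0\le a_{ij}\le w_{ij}$. It corrupts the markets
$$
C:=\Bigl\{j\in S:\ \sum_{i\in V}a_{ij}\ge\alpha_jW_j\Bigr\}
$$
and has payoff
$$
U(a;w):=\sum_{j\in C}\pi_j-\sum_{i\in V}\min\Bigl\{\sigma_i,\ \sum_{j\in C}a_{ij}\Bigr\}.
$$
The pair $(S,w)$ is *economically secure* if $U(a;w)\le0$ for every attack $a$.

**Definition 3.2 (Admission certificate).** The pair $(S,w)$ *passes the admission certificate* if
$$
\text{(i)}\quad W_j\ge r_j\quad\text{for all }j\in S,
\qquad\qquad
\text{(ii)}\quad \sum_{j\in S}r_j\frac{w_{ij}}{W_j}\le\sigma_i\quad\text{for all }i\in V.
$$

**Theorem 3.3 (Economic security; [1, Theorem 4.5]).** *Every pair $(S,w)$ that passes the admission certificate is economically secure.*

**Proof intuition.** Condition (i) lets us shrink each market until $W_j=r_j$. Condition (ii) says that the shrunken commitments fit within each voter's balance. The complete proof is in Appendix A.1.

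## 4 Settlement Liveness

We next let voters choose their commitments in response to rewards.

### 4.1 Participation Game

Market $j$ offers a pool $R_j\ge0$, shared in proportion to committed stake. Voter $i$ pays a fixed cost $c_{ij}\ge0$ to take part in market $j$, and the constructions take these costs as input. The voter chooses $w_i\in[0,\sigma_i]^S$ and earns
$$
\sum_{j:\,w_{ij}>0}\Bigl(R_j\frac{w_{ij}}{W_j}-c_{ij}\Bigr).
$$

**Definition 4.1 (Settlement liveness).** The set $S$ is *admission-feasible* if some profile passes the certificate. The pools *provide settlement liveness* for such a set if there are $H\subseteq V$ and commitments $(w_i^\star)_{i\in H}$ with the following property. Whatever the voters outside $H$ commit, the joint profile passes the certificate, and each $w_i^\star$ with $i\in H$ is a best response to the rest of that profile.

Define the *tolerance* of voter $i$ in market $j$ by
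$$
t_{ij}:=\frac{R_j\sigma_i}{c_{ij}},\qquad\text{with }t_{ij}:=\infty\text{ if }c_{ij}=0.
$$
A full commitment covers its cost exactly when the market's total weight is at most $t_{ij}$. Both constructions rest on the next lemma, which collects computations made separately for each of them in [1].

**Lemma 4.2 (Best responses and admission).**

*(a) Suppose the voters other than $i$ commit a total of $D_j$ to each market $j$. Then it is a best response for $i$ to commit $\sigma_i$ wherever $D_j+\sigma_i\le t_{ij}$, and $0$ elsewhere.*

*(b) A profile with $W_j\ge L$ for all $j\in S$ passes the certificate. If $S$ is admission-feasible, then $B\ge L$.*

The proof is in Appendix A.2.

### 4.2 Single-Market Greedy Construction

Let $S$ contain one market, and drop the index $j$. Thus $L=r$.

**Greedy scan.** Number the voters $1,\dots,n$ by nondecreasing $c_i/\sigma_i$, with a fixed rule for ties. This order does not depend on $R$, and it gives $t_1\ge\dots\ge t_n$. Starting from $X_0:=0$, set
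$$
X_i:=\begin{cases}
X_{i-1}+\sigma_i&\text{if }X_{i-1}+\sigma_i\le t_i\quad(i\text{ is selected}),\\
X_{i-1}&\text{otherwise}\quad(i\text{ is skipped}).
\end{cases}
$$
In the *greedy profile*, selected voters commit all their stake and skipped voters commit nothing. The test is equivalent to $R\sigma_i/(X_{i-1}+\sigma_i)\ge c_i$, so this is Algorithm 1 of [1].

**Theorem 4.3 (Greedy construction; [1, Theorem 5.7, Lemma D.1, and Appendix D.3]).** *Consider one market with a fixed pool $R\ge0$.*

*(a) The greedy profile is a pure Nash equilibrium. If $X_n\ge r$, it passes the certificate and $R$ provides settlement liveness.*

*(b) The total $X_n$ is nondecreasing in $R$.*

*(c) If the market is admission-feasible and $R\ge B\max_i c_i/\sigma_i$, then $X_n\ge r$.*

**Proof intuition.** Later voters tolerate no more than earlier ones. Hence a scan that skips a voter never reaches the total that selecting this voter would have given. When scans for two pools first disagree, the smaller pool falls behind for good. Appendix A.3 gives the details.

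### 4.3 Multi-Market Protected Construction

**Protected layer.** Let $\theta>0$ be the largest threshold for which $H:=\{i:\sigma_i\ge\theta\}$ holds total stake at least $L$. The construction of [1] sets
$$
R_j:=B\max_{i\in H}\frac{c_{ij}}{\sigma_i},\qquad w_{ij}^\star:=\sigma_i\qquad(i\in H,\ j\in S).
$$

**Theorem 4.4 (Protected construction; [1, Theorem 5.8]).** *If $S$ is admission-feasible, then $\theta$ exists. Every profile in which the voters of $H$ follow $w^\star$ passes the certificate. For each $i\in H$, the vector $w_i^\star$ is a best response to any commitments of the other voters. In particular, the pools provide settlement liveness for $S$.*

**Proof intuition.** The protected voters supply weight at least $L$ to every market, and each of them tolerates all the stake in the system. See Appendix A.4.

## 5 Discussion

**The security proof.** The charging proof in [1] is already elementary, and our gain is in the structure of the argument. In the original coordinates, the loss of voter $i$ after scaling is $\sum_{j\in C}(r_j/W_j)a_{ij}$, which is the charge used there. We therefore claim no new inequality. The charge simply no longer has to be introduced or estimated, because it is the actual loss in another instance of the same problem. The normalization also explains the certificate: a profile passes exactly when it can be scaled down, market by market, to one that meets every requirement without reusing stake.

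**The liveness proofs.** Our equilibrium and protected-layer arguments condense those of [1]. The step that changes is monotonicity. Liu et al. bound the final total through the last selected voter to show that selected voters stay. We apply the same bound to a *skipped* voter, which removes the need to compare two scans after their first disagreement.

**Scope.** We inherit the assumptions of [1]. The payoff in Definition 3.1 presumes that successful manipulation is always detected and slashed. Liveness concerns a designated profile and does not say that every equilibrium passes the certificate.

## 6 Related Work

**Restaking security.** Condition (ii) originates in the EigenLayer whitepaper [2], where attackers forfeit their whole stake. Durvasula and Roughgarden restate it and add slack to control cascading losses [3]. Bar-Zur and Eyal introduce partial commitments and the capped loss used here. Their Proposition 3 is the version of Theorem 3.3 with strict inequalities in both hypothesis and conclusion [4]. Our step-by-step comparison is with [1] and does not extend to the appendix proofs of [2, 4].

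**Restaking versus separate staking.** The closest precedent for our normalization is due to Mamageishvili and Sudakov [5, Proposition 1]. For all-or-nothing commitments satisfying the EigenLayer condition, they divide stake in the same proportions as we do and show that the resulting separate protocols are secure. Liu et al. likewise note that staking and restaking loads agree when $W_j=r_j$ [1, Appendix B]. Both use these facts to compare accounting models. Our additional step is to scale the attack along with the commitments, which turns the comparison into a proof that the original profile is secure.

**Threshold games.** Describing a player by the congestion it tolerates is standard in quality-of-service games [6, 7], as is processing players in order of their thresholds. Examining the first point at which two runs differ is a textbook device for greedy algorithms.

## 7 Conclusions

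We gave simpler proofs of the security and liveness guarantees of Liu et al. within their model. Security under the admission certificate reduces by scaling to the case in which no stake is reused. Liveness under fixed pools follows from a threshold form of best responses, one admission bound, and one inequality for the greedy scan.

## Appendix A: Omitted Proofs

### A.1 Economic Security

**Restatement.** Under conditions (i) and (ii), every attack $a$ has $U(a;w)\le0$.

*Proof of Theorem 3.3.* Multiply column $j$ of both $w$ and $a$ by $r_j/W_j$, which lies in $(0,1]$ by (i). The bounds $0\le a_{ij}\le w_{ij}\le\sigma_i$ persist. The set $C$ and condition (ii) depend only on ratios within columns, so they are unchanged. No voter's loss increases, so $U$ does not decrease. We may therefore assume that $W_j=r_j$ for every $j$.

Now $\pi_j=\alpha_jW_j$, and (ii) reads $\sum_j w_{ij}\le\sigma_i$. Each minimum in $U$ thus equals its second argument, and
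$$
U(a;w)=\sum_{j\in C}\Bigl(\alpha_jW_j-\sum_{i\in V}a_{ij}\Bigr)\le0
$$
by the definition of $C$. ∎

### A.2 Best Responses and Admission

*Proof of Lemma 4.2.* (a) The payoff is a sum over markets and the action set is a product, so each market can be optimized separately. Abstaining pays $0$. A commitment $x\in(0,\sigma_i]$ pays $R_jx/(D_j+x)-c_{ij}$. This is maximized at $x=\sigma_i$, where it is nonnegative exactly when $D_j+\sigma_i\le t_{ij}$.

(b) If every $W_j\ge L$, then (i) holds, and the left side of (ii) is at most $\sum_j r_j\sigma_i/L=\sigma_i$. If some profile passes the certificate, summing (ii) over all voters gives $L\le B$. ∎

### A.3 Greedy Construction

*Proof of Theorem 4.3.* For every voter $i$,
$$
X_n\le\max\{X_{i-1},\,t_i\}.\tag{$*$}
$$
Indeed, either no voter from $i$ onward is selected and $X_n=X_{i-1}$, or the last selected voter is some $k\ge i$ and $X_n=X_k\le t_k\le t_i$.

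(a) If $i$ is selected, then $X_{i-1}\le t_i$, so $(*)$ gives $X_n\le t_i$. If $i$ is skipped, then $X_n+\sigma_i\ge X_{i-1}+\sigma_i>t_i$. In both cases $i$ plays the best response of Lemma 4.2(a). If $X_n\ge r=L$, the profile passes the certificate by Lemma 4.2(b), and Definition 4.1 holds with $H=V$.

(b) Let $R\le R'$, and use primes for the scan under $R'$. If the two scans always agree, their totals are equal. Otherwise, let $i$ be the first voter on which they disagree. Since $X_{i-1}=X'_{i-1}$ and $t_i\le t_i'$, this voter is skipped under $R$ and selected under $R'$. By $(*)$,
$$
X_n\le\max\{X_{i-1},t_i\}<X_{i-1}+\sigma_i=X_i'\le X_n'.
$$

(c) Every tolerance is at least $B$, so every voter is selected. Hence $X_n=B\ge r$ by Lemma 4.2(b). ∎

### A.4 Protected Construction

*Proof of Theorem 4.4.* Lemma 4.2(b) gives $B\ge L$. The threshold $\min_i\sigma_i$ therefore qualifies, and $\theta$ is the largest qualifying value among the $\sigma_i$. When the voters of $H$ follow $w^\star$, every $W_j\ge L$, so the profile passes the certificate by Lemma 4.2(b). Finally, for $i\in H$ and any commitments of the other voters,
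$$
D_j+\sigma_i\le B\le t_{ij}\qquad\text{for all }j\in S.
$$
By Lemma 4.2(a), $w_i^\star$ is a best response. ∎
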